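\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\Kmid}{K_{\mathrm{mid}}}

\title{Tight Bounds for Bandit Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bandit shortest path problem with a continuous state space. On each of $T$ rounds, a learner chooses a $k$-step trajectory in $\R^n$, pays its kinetic energy plus the average of an adversarial $\beta$-H\"older potential along it, and observes only this total. Cohen, Hazan and Koren (2017) showed that in finite networks such feedback can multiply the regret by $k$. We determine the minimax regret against adaptive environments, up to logarithmic factors, jointly in $k$ and $T$, for every dimension $n$ and every smoothness $\beta>0$. The growth in $k$ eventually stops, and in continuous time the regret is $\tTheta(T^{p})$ with
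\[
p=\max\Big\{\frac{n+2}{n+2+\beta},\ \frac{n+\beta}{n+2\beta},\ \frac23\Big\}.
\]
In particular, for $2\le\beta\le n$, learning a whole trajectory from its total cost is no harder than learning a single point of $\R^n$.
\end{abstract}

\section{Introduction}

Consider a learner who repeatedly steers a system between two fixed states and is told only the total cost of each attempt. A \emph{path} is an absolutely continuous curve $\gamma:[0,1]\to\R^n$ with $\gamma(0)=\gamma(1)=0$ and square-integrable velocity. Its loss under a potential $c:[0,1]\times\R^n\to\R$ is
\[
L_c(\gamma)=K(\gamma)+V_c(\gamma),\qquad
K(\gamma)=\int_0^1|\gamma'(u)|^2\,du,\qquad
V_c(\gamma)=\int c(u,\gamma(u))\,\nu(du).
\]
Here $\nu$ is the uniform distribution on $\{1/k,2/k,\dots,1\}$, or on $[0,1]$ when $k=\infty$. On round $t$ the environment selects a potential $c_t$, which may depend on the preceding rounds. The learner simultaneously selects a path $\gamma_t$ and then observes the number $L_{c_t}(\gamma_t)$. As in Audibert, Bubeck and Lugosi (2014), her regret is
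\begin{equation}\label{eq:regret}
\sup_{\gamma}\ \E\sum_{t=1}^T\big(L_{c_t}(\gamma_t)-L_{c_t}(\gamma)\big).
\end{equation}

For finite $k$ it suffices to consider polygonal paths. The game is then a bandit shortest path problem in a network whose layers are copies of $\R^n$, and where the $i$th edge, from $x$ to $y$, costs $k|x-y|^2+c(i/k,y)/k$. For $k=\infty$ it is the bandit version of the basic problem of the calculus of variations.

The difficulty of learning from totals was quantified by Cohen, Hazan and Koren (2017). Suppose that a path consists of $k$ choices among $A$ options each, and scale its loss to $[0,1]$. They proved that the optimal regret is $\tTheta(k\sqrt{AT})$, whereas $\sqrt{AT}$ is attainable when the individual edge losses are visible. They also asked how the geometry of a particular network affects its difficulty. For trajectories this question cannot be avoided. Here $k$ only measures how finely time is sampled, and the worst-case bounds diverge as it grows.

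We answer the question for this family of networks by giving matching upper and lower bounds. For Lipschitz potentials, for example, the regret is
\[
\tTheta\Big(\min\Big\{k^{\frac{2}{n+2}}\,T^{\frac{n+1}{n+2}},\ T^{\frac{n+2}{n+3}}\Big\}\Big).
\]
Applying the finite theory to a discretization does not give this rate. At accuracy $\eps$, the natural discretization of the continuous-time problem has $\eps^{-1/2}$ layers and $\eps^{-(3n+1)/2}$ edges, which leads to the larger exponent $(3n+4)/(3n+6)$.

The saving comes from the fact that two nearly optimal paths cannot cross at a large angle, since exchanging their tails would make them cheaper. Thus few edges matter under any one potential. Which edges these are changes during the game, but an information-theoretic analysis allows the discretization to be rebuilt on every round. For the lower bound, we place many multitask problems in parallel lanes and add the correlated noise of Cohen et al. The environment then withdraws whatever part of the signal the learner has discovered.

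\subsection{Related work}

Bandit shortest paths were introduced by Awerbuch and Kleinberg (2004). For a finite set $S$ of paths on $d$ edges and losses in $[0,1]$, regret $O(\sqrt{dT\log|S|})$ is attainable (Bubeck, Cesa-Bianchi and Kakade, 2012). Maiti et al.\ (2025) obtain this rate, up to logarithms, efficiently and with high probability. Ito et al.\ (2019) sharpened the lower bound of Cohen et al. Lancewicki and Mansour (2025) and Ito et al.\ (2025) study Markov decision processes with aggregate feedback. All these bounds grow polynomially with the size of the network.

Choosing a single point under a $\beta$-H\"older loss in $n$ dimensions has stochastic regret $\tTheta(T^{(n+\beta)/(n+2\beta)})$; see Kleinberg (2004) and Liu, Wang and Singh (2021). Croissant (2026) gives upper bounds for another infinite-dimensional problem with aggregate feedback, bandit optimal transport.

Our upper bound builds on the information ratio of Russo and Van Roy (2016), applied to adversarial problems by minimax duality as in Bubeck, Dekel, Koren and Peres (2015). Charging information at several resolutions is related to the chaining of Gouverneur et al.\ (2024). The exchange of tails is a quantitative form of the shortening lemma of Mather (1991). In the lower bound, bounding information by the quadratic cost of exploration follows Shamir (2013). Subtracting the learner's estimate from the signal is analogous to the feedback code of Schalkwijk and Kailath (1966).

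\section{Main results}

Fix $n\ge1$, $\beta>0$ and $M>0$. Let $\C$ be the set of Borel potentials $c$ such that, for every $u$, the partial derivatives of $c(u,\cdot)$ of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$, and those of the top order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. No regularity in $u$ is required. Throughout, $k\ge4$ is a power of two or $k=\infty$.

Let $\mathrm R_T$ be the minimax value of \eqref{eq:regret} when all $c_t$ lie in $\C$. Constants, including those in $\lesssim$, may depend on $n,\beta,M$ but not on $k$ or $T$. A tilde also hides powers of $\log T$.

For $0<\eps\le1$ define
\begin{equation}\label{eq:N}
m(\rho)=\max\Big\{1,\min\Big\{k,\frac{\rho^{\beta-1}}{\sqrt\eps}\Big\}\Big\},
\qquad
N(\eps)=\max_{\eps^{1/\beta}\le\rho\le1}m(\rho)^2\rho^{-n}.
\end{equation}
There is room for about $\rho^{-n}$ lanes of width $\rho$, and $m(\rho)$ counts the decisions that matter along one lane at accuracy $\eps$. Since $N$ is continuous and nonincreasing with $N(1)=1$, the equation $\eps^2T=N(\eps)$ has a unique solution $\eps_T\in(0,1]$.

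\begin{theorem}[minimax regret]\label{thm:main}
For every $M$ we have $\mathrm R_T=\tO(T\eps_T)$. If $M$ is at least a constant $M_0(n,\beta)$, then $\mathrm R_T=\tTheta(T\eps_T)$.
\end{theorem}

The next two statements, which assume $M\ge M_0$, make the rate explicit.

\begin{corollary}[continuous time]\label{cor:cont}
For $k=\infty$,
\[
\mathrm R_T=\tTheta\Big(T^{\frac{n+2}{n+2+\beta}}+T^{\frac{n+\beta}{n+2\beta}}+T^{\frac23}\Big).
\]
The upper bound holds for every finite $k$ as well.
\end{corollary}

\begin{corollary}[dependence on the path length]\label{cor:k}
If $\beta\le\min\{2,1+n/2\}$, then
\[
\mathrm R_T=\tTheta\Big(\min\Big\{k^{\frac{2\beta}{n+2\beta}}\,T^{\frac{n+\beta}{n+2\beta}},\ T^{\frac{n+2}{n+2+\beta}}\Big\}\Big).
\]
If $2\le\beta\le n$, then $\mathrm R_T=\tTheta(T^{(n+\beta)/(n+2\beta)})$ for every $k$, and the lower bound holds for i.i.d.\ potentials.
\end{corollary}

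For $n\ge2$, then, $\beta=2$ is the least smoothness at which the length of the path ceases to matter. The general lower bound uses the adaptivity of the environment. The upper bound is information-theoretic, and we make no claim about running time.

\section{Proofs}

We write $\eps=\eps_T$ and $w=\eps^{1/\beta}$, and we may assume that $T$ exceeds a large constant.

\subsection{The explicit rates}

For $k=\infty$, the function maximized in \eqref{eq:N} is $\max\{\rho^{-n},\rho^{2\beta-2-n}/\eps\}$. Hence $N(\eps)=\max\{w^{-n},w^{\beta-2-n},1/\eps\}$. Since $N$ is nondecreasing in $k$, Corollary~\ref{cor:cont} follows from Theorem~\ref{thm:main}. The calculation also shows that $T^{-1/2}\le\eps\le T^{-\Omega(1)}$ for all $k$.

If $\beta\le\min\{2,1+n/2\}$, the maximum in \eqref{eq:N} is attained at $\rho=w$, so $N(\eps)=\min\{k^2,w^{\beta-2}\}w^{-n}$. If $2\le\beta\le n$, then $N(\eps)=w^{-n}$. Together with Lemma~\ref{lem:needle} below, this gives Corollary~\ref{cor:k}.

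\subsection{Lower bound}\label{sec:lower}

We first make it free to reach any lane. Let
\[
\kappa=\min\Big\{\int_0^{1/4}p'(u)^2\,du\Big/\int_{(0,1/4]}p^2\,d\nu\Big\},
\]
where $p$ ranges over scalar functions with $p(0)=0$. The test function $p(u)=u$ gives $\kappa\le48$. Replacing a minimizer by $\int_0^u|p'|$ and rescaling, we may assume that $0\le p\le p(1/4)=1$.

Fix a smooth, compactly supported function $\omega(x)\le|x|^2$ that equals $|x|^2$ on the unit ball. Let $c_0(u,x)=-\kappa\omega(x)$ for $u\in(0,\frac14]\cup[\frac34,1)$, and let $c_0=0$ elsewhere. Then
\begin{equation}\label{eq:lens}
L_{c_0}(\gamma)\ge\Kmid(\gamma):=\int_{1/4}^{3/4}|\gamma'|^2\qquad\text{for every path }\gamma.
\end{equation}
Every curve on $[\frac14,\frac34]$ with endpoints in the unit ball extends, by multiples of $p(u)$ and $p(1-u)$, to a path for which \eqref{eq:lens} is an equality. All our comparators are extended in this way.

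Following Cohen et al.\ (2017), on round $t$ we add a single variable $Z_t\sim\mathcal N(0,s^2)$ to the potential at every point. The $Z_t$ are independent, and $s^2=1/(8\log T)$. The actual environment clips $Z_t$ to $[-1,1]$. The clipped and Gaussian games coincide except with probability $2T^{-3}$. Below we bound the regret from below by quantities of absolute value $O(T^2)$, so we may compute their expectations in the Gaussian game at a cost of $O(1/T)$.

Hiding one good lane gives the following standard bound.

\begin{lemma}\label{lem:needle}
For every learner there is an i.i.d.\ environment that forces regret $\widetilde\Omega(T^{(n+\beta)/(n+2\beta)})$.
\end{lemma}

Let $\rho$ attain the maximum in \eqref{eq:N} and put $m=m(\rho)$, so that $\eps^2T=m^2\rho^{-n}$. If $m<8$, then $\eps^2T\le64w^{-n}$ and Lemma~\ref{lem:needle} suffices. We therefore assume $m\ge8$, in which case $m\le k$ and $m\sqrt\eps\le\rho^{\beta-1}$.

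Choose a power of two $q\in(m/16,m/8]$ and split $(\frac14,\frac34]$ into $q$ equal half-open blocks. For finite $k$, the quarter points of each block are multiples of $1/k$. Let $\chi_i$ be $1$ on the first half of block $i$, $-1$ on its second half, and $0$ elsewhere.

Let $\mathcal Z$ be a maximal $2\rho$-separated subset of the unit ball, so $|\mathcal Z|\gtrsim\rho^{-n}$. Fix a smooth $f$, supported inside the unit ball, with $f(x)=x_1$ for $|x|\le\frac12$. Define
\[
a=\min\{\rho,\sqrt\eps/m\},\qquad
f_{z,i}(u,x)=\frac\eps a\,\rho\, f\Big(\frac{x-z}\rho\Big)\chi_i(u).
\]
The environment draws independent uniform signs $\sigma_{z,i}$ once, and plays
\[
c_t=c_0+F_t+Z_t,\qquad
F_t=-\lambda\sum_{z,i}(\sigma_{z,i}-\bar\sigma^t_{z,i})f_{z,i},
\]
where $\lambda\le1$ is a small constant multiple of $s$. Here $\bar\sigma^t$ is the posterior mean of $\sigma$, in the Gaussian game, given the paths and losses before round $t$. This recursive definition makes $\bar\sigma^t$ a function of the history, and the clipped game uses the same function. The $f_{z,i}$ have disjoint supports and $\eps/a\le\rho^{\beta-1}$, so the clipped potentials lie in $\C$ once $M\ge M_0$.

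Let $W_i$ be the piecewise linear function with values $0,1,0,-1,0$ at the five equally spaced points of block $i$. The comparator $\gamma^z$ equals $z+(\lambda a/8)\sigma_{z,i}W_i(u)e_1$ on block $i$. Put $\hat K=\min\{\Kmid,T\}$. By \eqref{eq:lens}, the learner's total loss exceeds that of $\gamma^z$ by at least
\[
\hat R_z=\sum_{t=1}^T\Big(\hat K(\gamma_t)+V_{F_t}(\gamma_t)-\Kmid(\gamma^z)-V_{F_t}(\gamma^z)\Big).
\]

\begin{lemma}\label{lem:lanes}
If $z$ is uniform on $\mathcal Z$, then $\E\hat R_z\ge\lambda^2\eps T/128$ for every learner.
\end{lemma}

Some fixed pair $(\sigma,z)$ does at least as well as this average. It specifies an adaptive environment and a fixed comparator, which proves the lower bound in Theorem~\ref{thm:main}.

\subsection{Upper bound}

We begin by making the game finite. A path with $K>2M$ is worse than the zero path under every potential. Any other path may be interpolated linearly on a dyadic grid of spacing $T^{-O(1)}$ and then rounded to a lattice of spacing $T^{-O(1)}$, increasing each of its losses by at most $1/T$. It therefore suffices to compete with a finite set $\Gamma$ of such polygons, all with $K\le2M+1$.

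Let $\gamma^{[j]}$ denote the values of $\gamma$ at the multiples of $2^{-j}$. For any random $\gamma\in\Gamma$, the entropy of $\gamma^{[j]}$ is $O(2^j\log T)$. The main step is the following inequality for a single round.

\begin{lemma}\label{lem:round}
Let $(\gamma,c)$ be a finitely supported random element of $\Gamma\times\C$, and put $g_j=\E c-\E[c\mid\gamma^{[j]}]$. There is a finitely supported random path $X$, independent of $(\gamma,c)$ and with $K(X)\lesssim1$, such that
\[
\E[L_c(X)-L_c(\gamma)]\le\tO(\eps)+\tO(\eps T)\sum_{j\le\log_2T}2^{-j}\,\E\big[V_{g_j}(X)^2\big].
\]
\end{lemma}

Paths of bounded energy form a totally bounded set in the uniform norm. Partition this set into finitely many small cells, and choose in each cell a path of nearly minimal energy. The resulting finite set $\mathcal A$ contains a substitute for each $X$ that changes every $V_c$ by at most $T^{-2}$ and increases $K$ by at most $T^{-2}$. So Lemma~\ref{lem:round} also holds with $X\in\mathcal A$.

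Restrict the learner to $\mathcal A$. She knows $K(\gamma_t)$, so she can draw a bit $Y_t$ with mean $\frac12+V_{c_t}(\gamma_t)/(2M)$ and discard the rest of her observation. She now has finitely many deterministic strategies. Her opponent chooses a comparator $\gamma\in\Gamma$ together with a map from past actions to potentials. By the minimax theorem, it suffices to bound her expected regret under any known, finitely supported prior on these choices.

On round $t$ she applies Lemma~\ref{lem:round} to the posterior law of $(\gamma,c_t)$ and plays $\gamma_t=X$. Conditionally on the history, Pinsker's inequality gives
\[
\E\big[V_{g_j}(X)^2\big]\le2M^2\,I\big(\gamma^{[j]};(X,Y_t)\big).
\]
By the chain rule, the expectations of these mutual informations sum over $t$ to at most the entropy of $\gamma^{[j]}$. Each $j$ thus contributes $\tO(\eps T)$, and the upper bound in Theorem~\ref{thm:main} follows.

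\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:needle}}

Let $\rho=(s^2/(CT))^{1/(n+2\beta)}$ for a large constant $C$, and take $\mathcal Z$ as in Section~\ref{sec:lower}. Let $\varphi$ be smooth and supported inside the unit ball, with $0\le\varphi\le\varphi(0)=1$. Set $f_z(u,x)=\rho^\beta\varphi((x-z)/\rho)$ for $u\in(\frac14,\frac34]$, and $f_z=0$ otherwise. Environment $z$ plays $c_0-f_z+Z_t$.

The variables $T_z=2\rho^{-\beta}\sum_tV_{f_z}(\gamma_t)$ are nonnegative and sum to at most $T$. By \eqref{eq:lens}, the regret against the path that rests at $z$ is at least $\rho^\beta(T-T_z)/2$.

Let $\mathbb P_\emptyset$ be the law of the history under $c_0+Z_t$. The chain rule gives $\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_z)\le\rho^{2\beta}\E_\emptyset T_z/(8s^2)$. By the inequalities of Pinsker and Jensen,
\[
\frac1{|\mathcal Z|}\sum_z\E_zT_z\le\frac T{|\mathcal Z|}+T\sqrt{\frac{\rho^{2\beta}T}{16s^2|\mathcal Z|}}\le\frac T2.
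\]
Hence some $z$ forces regret of order $\rho^\beta T$. \qed

\subsection{Proof of Lemma~\ref{lem:lanes}}

Given the history and $\gamma_t$, the potential $F_t$ has mean zero. Hence $\E V_{F_t}(\gamma_t)=0$. Since $\int\chi_iW_i\,d\nu=1/(4q)$, the comparator satisfies
\begin{equation}\label{eq:comp}
\Kmid(\gamma^z)=\frac{\lambda^2a^2q^2}2\le\frac{\lambda^2\eps}{128},\qquad
-V_{F_t}(\gamma^z)=\frac{\lambda^2\eps}{32q}\sum_i(\sigma_{z,i}-\bar\sigma^t_{z,i})\sigma_{z,i}.
\end{equation}
Let $v_{z,i}$ be the total variation distance between the laws of the whole history given $\sigma_{z,i}=1$ and given $\sigma_{z,i}=-1$. Then
\begin{equation}\label{eq:mmse}
\E[(\sigma_{z,i}-\bar\sigma^t_{z,i})\sigma_{z,i}]=1-\E(\bar\sigma^t_{z,i})^2\ge1-\E|\bar\sigma^t_{z,i}|\ge1-v_{z,i}\ge0.
\end{equation}
If $\sum_t\E\hat K(\gamma_t)>\eps T$, the lemma already follows. Assume otherwise.

Condition on all signs except $\sigma_{z,i}$. Since $\bar\sigma^t$ is a function of the history, the two conditional laws of the next observation are Gaussians whose means differ by $2\lambda V_{f_{z,i}}(\gamma_t)$. Applying Pinsker's inequality in both directions and averaging gives
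\begin{equation}\label{eq:tv}
v_{z,i}^2\le\frac{\lambda^2}{s^2}\sum_t\E\big[V_{f_{z,i}}(\gamma_t)^2\big].
\end{equation}

Consider a path $\gamma$ with energy $K_i$ in block $i$. Pair each time in the first half of the block with its translate in the second half. The positions of $\gamma$ at the two times are within $\sqrt{K_i/q}$ of each other, and they lie in at most two lanes. Thus
\[
\sum_z|V_{f_{z,i}}(\gamma)|\lesssim\frac{\eps}{am}\min\big\{\rho,\sqrt{K_i/m}\big\}.
\]
Squaring and summing over $i$,
\[
\sum_{z,i}V_{f_{z,i}}(\gamma)^2\lesssim\frac{\eps^2}{a^2m^3}\min\{m^2\rho^2,\Kmid(\gamma)\}\le\frac{\eps^2+\eps\hat K(\gamma)}m.
\]
The last step treats the two possible values of $a$ separately and uses $m^2\le T$.

There are $\gtrsim m\rho^{-n}$ pairs $(z,i)$. By \eqref{eq:tv}, the average of $v_{z,i}^2$ is therefore $\lesssim\lambda^2s^{-2}\eps^2T/(m^2\rho^{-n})=\lambda^2/s^2$. For $\lambda/s$ small enough, the average of $v_{z,i}$ is at most $\frac12$. Now \eqref{eq:comp} and \eqref{eq:mmse} give $\E\hat R_z\ge\lambda^2\eps T(\frac1{64}-\frac1{128})$. \qed

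\subsection{Proof of Lemma~\ref{lem:round}}

Put $\bar c=\E c$, $g=\bar c-c$, $L=L_{\bar c}$ and $\Delta=L-\min L$. Then $\bar c\in\C$ and $g,g_j\in2\C$. For $X$ independent of $(\gamma,c)$,
\begin{equation}\label{eq:split}
\E[L_c(X)-L_c(\gamma)]=\E\Delta(X)-\E\Delta(\gamma)+\E V_g(\gamma).
\end{equation}
Write $\ell=\log T$, $\Lambda=\ell^4$ and $B=\E\Delta(\gamma)+\Lambda\eps$. The negative term in \eqref{eq:split} will pay for all errors that are small multiples of $B$.

Let $b=\min\{\beta,2\}$. Every potential $f\in2\C$ satisfies
\begin{equation}\label{eq:taylor}
f(u,x+y)=f(u,x)+\nabla f(u,x)\cdot y+O(|y|^b),
\end{equation}
where the gradient term is omitted if $\beta\le1$. So adding a mean-zero random path $\xi$ to a fixed path changes the expectation of $V_f$ by $O(\E\int|\xi|^bd\nu)$, and that of $K$ by $\E K(\xi)$.

\paragraph{Rank.}
Let $D$ be a random linear functional on potentials, with finitely many outcomes. We say that $D$ has \emph{rank} $d$, \emph{local rank} $r$ and \emph{error} $e$ if its outcomes can be divided into at most $d/r$ classes with the following property. On each class $e$ is constant, and there are a random vector $\phi\in\R^r$ and a fixed map $\vartheta:2\C\to\R^r$ with $|D(f)-\phi\cdot\vartheta(f)|\le e$ for all $f\in2\C$.

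If $f\in2\C$ is jointly distributed with $D$, and $\tilde D$ is an independent copy of $D$, then
\begin{equation}\label{eq:decouple}
\E D(f)\le\sqrt{d\,\E[\tilde D(f)^2]}+(1+\sqrt r)\,\E e.
\end{equation}
To see this, condition both copies on the same class and let $\Sigma=\E\phi\phi^\top$. As in Russo and Van Roy (2016),
\[
\E[\phi\cdot\vartheta]\le\sqrt{\E[\phi^\top\Sigma^+\phi]\;\E[\vartheta^\top\Sigma\vartheta]}\le\sqrt{r\,\E(\tilde\phi\cdot\vartheta)^2}.
\]
Returning to $D$ and $\tilde D$ costs $(1+\sqrt r)e$. Multiply by the probability of the class, sum over classes, and apply the Cauchy--Schwarz inequality to obtain \eqref{eq:decouple}.

\paragraph{Skeletons.}
For a dyadic interval $I$, let $\psi_I$ be the tent function of height one on $I$. Every path $\delta$ has a uniformly convergent Faber--Schauder expansion
\[
\delta=\sum_Ia_I\psi_I,\qquad K(\delta)=4\sum_I|a_I|^2/|I|,
\]
where $a_I$ is the value of $\delta$ at the midpoint of $I$ minus the average of its values at the endpoints. If $|I|\le1/k$, then $\psi_I=0$ $\nu$-almost everywhere.

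For $\beta>1$, call level $j$ and its intervals \emph{active} if $2^{-j}>1/k$ and $2^{-j}\ge\sqrt\eps$. For these, define
\[
\rho_j=\max\big\{w,(2^j\sqrt\eps)^{1/(\beta-1)}\big\}\le1,\qquad
G_I(f)=\frac1{|I|}\int\nabla f(u,P(u))\,\psi_I(u)\,\nu(du).
\]
Here $P$ is the \emph{skeleton} of $\gamma$, given by the next lemma. For $\beta\le1$ no level is active.

\begin{lemma}\label{lem:skeleton}
Fix a constant $\theta>0$ and let $T$ be large. There is a level $j_0$ with $2^{j_0}\lesssim m(w)$ for which the following holds. From $\gamma^{[j_0]}$ and independent randomness one can construct a partition $\J$ of $[0,1]$ into dyadic intervals, numbers $\eps_J\ge\eps$ for $J\in\J$, and paths $\xi,P$ with $\E[\xi\mid\gamma]=0$. The path $\delta=\gamma+\xi-P=\sum a_I\psi_I$ vanishes at the endpoints of the intervals of $\J$, and $K(P)+K(\delta)\lesssim1$. Moreover:
\begin{enumerate}
\item[(a)] $\E\Delta(P)+\E K(\delta)\lesssim B$, and $\tau=\sum_{J\in\J}|J|\eps_J$ satisfies $\E\tau\lesssim B/\ell^3$.
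\item[(b)] $\E\big[\int(|\xi|^b+|\delta|^b)\,d\nu+\sum_{|I|>1/k}|I||a_I|^b\big]\le\theta B$.
\item[(c)] The functional $f\mapsto V_f(P)$ has rank $\tO(m(w)w^{-n})$, with $(1+\sqrt r)\E e\le\theta B$.
\item[(d)] Let $I$ be active, of level $j$. On the event that $I$ lies in some $J\in\J$, the coordinates of $G_I$ have rank $\tO(\rho_j^{-n})$ and error $O(\sqrt{\eps_J}/|I|)$, with common classes. Their local rank is bounded in terms of $n$ and $\beta$ alone.
\end{enumerate}
\end{lemma}

We prove this lemma in the next two subsections. In the rest of this one, $C$ denotes constants that do not depend on $\theta$.

By \eqref{eq:taylor} and (b), $\E V_g(\gamma)$ is within $C\theta B$ of $\E V_g(P)+\E\int\nabla g(u,P)\cdot\delta\,d\nu$, where the integral is omitted if $\beta\le1$. Intervals shorter than $\sqrt\eps$ contribute $O(\sqrt{\eps K(\delta)})$ to the integral, by Cauchy--Schwarz. This has expectation $o(B)$. For active $I$ put
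\[
D_I(f)=\tfrac12\big[V_f(P+a_I\psi_I)-V_f(P-a_I\psi_I)\big],
\]
which is within $C|I||a_I|^b$ of $|I|\,a_I\cdot G_I(f)$. We obtain
\begin{equation}\label{eq:chain}
\E V_g(\gamma)\le\E V_g(P)+\sum_{I\text{ active}}\E D_I(g)+C\theta B+o(B).
\end{equation}
We may replace $g$ by $g_{j_0}$ in the first term on the right. For $I$ of level $j$, the functional $D_I$ depends on $\gamma$ only through $\gamma^{[j']}$, where $j'=\max\{j+1,j_0\}$. So there we may replace $g$ by $g_{j'}$.

We next bound the rank of $D_I$. The outcomes with $|a_I|\le\eps$ form one class, on which $D_I=O(|I|\eps)$. This class includes all outcomes in which $I$ lies in no interval of $\J$, since then $a_I=0$. Divide the other outcomes according to their class in (d) and the dyadic order of magnitude of $|a_I|$. This gives $D_I$ rank $\tO(\rho_j^{-n})$, local rank at most $C$, and error
\[
e_I\le C|I||a_I|^b+O\big(|a_I|\sqrt{\eps_J}+|I|\eps\big).
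\]
There are $O(\ell)$ active levels, so $\sum_I|a_I|\sqrt{\eps_J}\lesssim\sqrt{K(\delta)\,\ell\tau}$. By (a) and (b), it follows that $\sum_I\E e_I\le C\theta B+o(B)$.

\paragraph{Probes.}
Run the construction on an independent copy of $\gamma$, obtaining $\tilde P$ and $\tilde a_I$. For each active $j$ let
\[
X_j=\tilde P+\sum_{|I|=2^{-j}}s_I\tilde a_I\psi_I,
\]
with independent uniform signs $s_I$. By (a) and (b), both $\E\Delta(\tilde P)$ and $\E\Delta(X_j)$ are $O(B)$.

The tents of one level have disjoint interiors. Hence $V_f(X_j)$ equals $\sum_Is_I\tilde D_I(f)$ plus a term that does not depend on the signs, and its mean square over the signs is at least $\sum_I\tilde D_I(f)^2$. Apply \eqref{eq:decouple} to each term of \eqref{eq:chain}, and then Cauchy--Schwarz within each level. For $\theta$ small and $T$ large,
\begin{equation}\label{eq:signal}
\E V_g(\gamma)\le\frac B2+\sqrt{d_*\,\E[V_{g_{j_0}}(\tilde P)^2]}+\sum_{j\text{ active}}\sqrt{d_j\,\E[V_{g_{j'}}(X_j)^2]},
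\end{equation}
where $d_*=\tO(m(w)w^{-n})$ and $d_j=\tO(2^j\rho_j^{-n})$. For active $j$ we have $m(\rho_j)\ge\max\{2^j,m(w)\}$. By \eqref{eq:N}, both $2^{j_0}d_*$ and $2^{j'}d_j$ are therefore $\tO(N(\eps))=\tO(\eps^2T)$.

With a small constant probability, let $X$ be chosen uniformly among $\tilde P$ and the $X_j$. Otherwise let $X$ minimize $L$. Then $\E\Delta(X)\le B/2$, and each second moment in \eqref{eq:signal} is at most $O(\ell)$ times the corresponding moment for $X$. Substituting into \eqref{eq:split} and using $\sqrt x\le\eps+x/\eps$ proves Lemma~\ref{lem:round}. \qed

\subsection{Proof of Lemma~\ref{lem:skeleton} for $\beta<2$}

For a dyadic interval $I=[u_0,u_1]$ with $|I|\ge1/k$, let $K_I$ and $L_I$ be the restrictions of $K$ and $L$ to $(u_0,u_1]$. A \emph{geodesic} is a minimizer of $L_I$ with prescribed endpoints. Geodesics exist by compactness and lower semicontinuity, and we fix one for each pair of endpoints.

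Let $\eta,\zeta$ be curves on $I$ and put $D=\zeta-\eta$. Let $E$ be affine with $\|E\|_\infty\le\|D\|_\infty$, and set $\eta^\pm=(\eta+\zeta\pm E)/2$. The parallelogram law, together with \eqref{eq:taylor} at $(\eta+\zeta)/2$, gives the \emph{exchange inequality}, valid for all $\beta$:
\begin{equation}\label{eq:exchange}
\tfrac12K_I(D)\le\tfrac12K_I(E)+\big[L_I(\eta)+L_I(\zeta)-L_I(\eta^+)-L_I(\eta^-)\big]+C|I|\,\|D\|_\infty^b.
\end{equation}

\paragraph{Few steps.}
Suppose that $k\le w^{\beta/2-1}$. Take $2^{j_0}=k$, let $\J$ consist of the $k$ grid intervals, and put $\eps_J=\eps$. Round each $\gamma(i/k)$ without bias to a neighboring point of $w\mathbb Z^n$. Let $\xi$ interpolate the rounding errors linearly, and let $P$ be the polygon through the rounded points.

Then $K(\xi)\lesssim k^2w^2\le\eps$ and $|\xi|^\beta\lesssim\eps$. Also $\delta=0$ $\nu$-almost everywhere, and $\Delta(P)+K(\delta)=\Delta(\gamma+\xi)$. This proves (a) and (b). The value $V_f(P)$ is exactly linear in $O(kw^{-n})$ values of $f$, which proves (c). Part (d) is vacuous.

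From now on $k>w^{\beta/2-1}$. Choose $h=2^{-j_0}\in[w^{1-\beta/2},2w^{1-\beta/2})$, and put
\[
\alpha=\frac{2\beta}{2-\beta},\qquad w_I=|I|^{2/(2-\beta)},\qquad\eps_I=w_I^\beta=|I|^\alpha=\frac{w_I^2}{|I|^2}.
\]

\paragraph{Three estimates.}
Let $U(u,x)$ be the least cost of a curve from $(0,0)$ to $(u,x)$. For a curve $\eta$ on $I$ define its local gap
\[
\Delta_I(\eta)=U(u_0,\eta(u_0))+L_I(\eta)-U(u_1,\eta(u_1))\ge0.
\]
If $\eta$ is a geodesic and $\zeta$ has the same endpoints, then
\begin{equation}\label{eq:e1}
K_I(D)\lesssim L_I(\zeta)-L_I(\eta)+|I|\eps_I.
\end{equation}
If $\eta$ and $\zeta$ are any two geodesics on $I$, then
\begin{align}
\|D\|_\infty&\lesssim|D(u_0)|+|D(u_1)|+w_I,\label{eq:e2}\\
\|D\|_\infty&\lesssim|D(u_0)+D(u_1)|+w_I+\sqrt{|I|(\Delta_I(\eta)+\Delta_I(\zeta))}.\label{eq:e3}
\end{align}
All three come from \eqref{eq:exchange}. For \eqref{eq:e1} take $E=0$; the bracket is then at most $L_I(\zeta)-L_I(\eta)$. For \eqref{eq:e2} let $E$ agree with $D$ at both endpoints; the bracket is then nonpositive. For \eqref{eq:e3} take $E(u_0)=D(u_0)$ and $E(u_1)=-D(u_1)$. This exchanges the terminal points, so the terms in $U$ cancel and the bracket is at most $\Delta_I(\eta)+\Delta_I(\zeta)$.

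In each case the last term of \eqref{eq:exchange} is absorbed by means of
\[
\|D\|_\infty\le\tfrac12|D(u_0)+D(u_1)|+\sqrt{|I|K_I(D)}
\]
and Young's inequality $|I|^2\|D\|_\infty^\beta\le\mu\|D\|_\infty^2+C_\mu w_I^2$, with $\mu$ a small constant.

\paragraph{The partition.}
We use long intervals where $\gamma$ is far from optimal. Call a dyadic $I$ with $|I|\ge h$ \emph{heavy} if the geodesic joining the endpoints of $\gamma|_I$ has local gap larger than $\Lambda|I|\eps_I$. This depends only on $\gamma^{[j_0]}$. On each level these gaps sum to at most $\Delta(\gamma)$, because the terms in $U$ telescope. Hence
\[
\sum_{I\text{ heavy}}|I|\eps_I\lesssim\ell\Delta(\gamma)/\Lambda.
\]
Define the $1$-Lipschitz function
\[
H(u)=\max\Big\{h,\ \max_{I\text{ heavy}}\big(3|I|-\operatorname{dist}(u,I)\big)\Big\},
\]
and let $\J$ consist of the maximal dyadic intervals $J\subseteq[0,1]$ with $|J|\le\min_JH$. These intervals have length at least $h$, and they have three further properties.

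First, no $J\in\J$ is heavy. The interval $[0,1]$ has local gap zero, and the parent of any heavy $J$ satisfies $H\ge2|J|$ throughout.

Second, neighboring intervals differ in length by a factor of at most two. Indeed, if $J\ne[0,1]$, then $H<2|J|$ somewhere on its parent, and so $H<4|J|$ on $J$.

Third,
\[
\tau\le\int_0^1H^\alpha\le h^\alpha+\sum_{I\text{ heavy}}7|I|(3|I|)^\alpha\lesssim\eps+\ell\Delta(\gamma)/\Lambda,
\]
which gives $\E\tau\lesssim B/\ell^3$.

\paragraph{Rounding.}
At the common endpoint of neighbors $J,J'\in\J$, round $\gamma$ without bias to the lattice $\min\{w_J,w_{J'}\}\mathbb Z^n$. Let $\xi$ interpolate the rounding errors linearly, and let $P$ join the rounded points by geodesics.

On $J$ we have $|\xi|\lesssim w_J$, so $K(\xi)+\int|\xi|^\beta d\nu\lesssim\tau\le1$. It follows that $\E\Delta(P)\le\E\Delta(\gamma+\xi)\lesssim B$. By \eqref{eq:e1}, $K(\delta)\lesssim\Delta(\gamma+\xi)+\tau$. This proves (a) and the bound on the energies.

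On $J$ we also have $|\delta|^2\le|J|K_J(\delta)$, and $\sum_{I\subseteq J}|I|\eps_I\lesssim|J|\eps_J$. Since $|I|^{1+\beta/2}=(|I|\eps_I)^{1-\beta/2}$, H\"older's inequality gives
\[
\int|\delta|^\beta d\nu+\sum_I|I||a_I|^\beta\lesssim K(\delta)^{\beta/2}\tau^{1-\beta/2}.
\]
The right side has expectation $o(B)$, which proves (b).

\paragraph{Counting.}
Fix a dyadic $J$ and $\rho\ge w_J$, and consider all outcomes with $J\in\J$. The endpoints $x,y$ of $\gamma|_J$ are bounded, so $x+y$ lies in one of $O(1+\rho^{-n})$ cubes of side $\rho$. Since $J$ is not heavy, \eqref{eq:e3} shows that this cube determines $(x,y)$ up to $O(\sqrt\Lambda\rho)$. Rounding moves the pair by $O(w_J)$. Thus the possible pairs of endpoints of $P|_J$ are covered by $\tO(1+\rho^{-n})$ cubes of side $\rho$ in $\R^{2n}$.

Take $\rho=w_J$. Each endpoint lies on one of two lattices with spacing of order $w_J$, so there are $\tO(w_J^{-n})$ possible pieces $P|_J$. Over all $J$ there are $\tO(w^{-n}/h)$ pieces. The value $V_f(P)$ is exactly the sum of the integrals of $f$ along the pieces that $P$ uses. This proves (c), with one class and error zero.

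For (d), take $\rho=(\sqrt{\eps_J}/|I|)^{1/(\beta-1)}$. Since $|I|\le|J|$, we have $\rho\ge w_J$, and hence $\rho\ge\rho_j$. Classify outcomes by $J$, for which there are $O(\ell)$ choices, and by the cube containing the endpoints of $P|_J$. By \eqref{eq:e2}, pieces in one class are within $O(\rho)$ of each other. So $G_I(f)$ varies over a class by $O(\rho^{\beta-1})=O(\sqrt{\eps_J}/|I|)$, and local rank one suffices. \qed

\subsection{Proof of Lemma~\ref{lem:skeleton} for $\beta\ge2$}

Let $h_0$ be a small dyadic constant, depending on $\theta$. Put $h=2^{-j_0}=\max\{h_0,1/k\}$, let $\J$ be the uniform partition of mesh $h$, and take $\xi=0$. If $h=1/k$, then $\nu$ has no mass inside the intervals of $\J$, and all terms below that carry a factor $h^2$ vanish. Otherwise we use that $h=h_0$ is small.

For a vector $z$ of values at the interior multiples of $h$, let $P_z$ be their geodesic interpolation. For $z=\gamma^{[j_0]}$, inequality \eqref{eq:exchange} with $E=0$ gives $(\frac12-Ch^2)K(\gamma-P_z)\le L(\gamma)-L(P_z)$. Hence
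\begin{equation}\label{eq:convex}
K(\gamma-P_z)\le4\Delta(\gamma).
\end{equation}

\paragraph{Counting.}
We claim that for $\rho\le1$, the set $\{z:\Delta(P_z)\le\Lambda\rho^2\}$ is covered by $\tO(\rho^{-n})$ cubes of side $\rho$. For any path $\zeta$, write
\[
2\zeta'(u)-\int_{(0,u]}\nabla\bar c(t,\zeta(t))\,\nu(dt)=v+\pi(u),\qquad v\in\R^n,\quad\int_0^1\pi=0.
\]
The vector $v$ is bounded because $\int\zeta'=0$. By \eqref{eq:taylor} and integration by parts, every path $\varphi$ satisfies
\[
0\le\Delta(\zeta+\varphi)\le\Delta(\zeta)+\int_0^1\pi\cdot\varphi'+CK(\varphi).
\]
Taking $\varphi'=-\pi/(2C)$ gives $\|\pi\|_2^2\le4C\Delta(\zeta)$.

Consider two paths with $\Delta\le\Lambda\rho^2$ whose vectors $v$ lie in the same cube of side $\rho$. Since $\nabla\bar c$ is Lipschitz, Gronwall's inequality shows that they are uniformly within $O(\sqrt\Lambda\rho)$. The dimension of $z$ is constant, so the claim follows.

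\paragraph{Polynomial approximation.}
Fix a cube of side $\rho\le1$ with center $z_0$. We construct paths $Q(z)$, agreeing with $P_z$ at the multiples of $h$, such that throughout the cube
\begin{equation}\label{eq:poly}
\|Q(z)-P_{z_0}\|_\infty\lesssim\rho,\qquad
\|Q(z)-P_z\|_\infty+\|(Q(z)-P_z)'\|_\infty\lesssim\rho^{\beta-1}.
\end{equation}
On each $J\in\J$, the path $Q(z)$ will be a polynomial in the $2n$ coordinates of its endpoints, of degree bounded in terms of $\beta$.

On $J$, the Euler--Lagrange equation reads $P_z=S_z+\mathcal G[\nabla\bar c(\cdot,P_z)]$. Here $S_z$ is the segment joining the endpoints, and $\mathcal Gf$ is the integral of $-f/2$ against the Dirichlet Green function of $J$ and the measure $\nu$. The function $\mathcal Gf$ vanishes at the endpoints, and $\|\mathcal Gf\|_\infty\le h^2\|f\|_\infty$ and $\|(\mathcal Gf)'\|_\infty\le h\|f\|_\infty$.

It follows that $y=P_z-P_{z_0}$ is $O(\rho)$. Taylor expansion of $\nabla\bar c$ at $P_{z_0}$ gives
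\[
y=S_{z-z_0}+\mathcal G\big[Ay+R(y)+O(\rho^{\beta-1})\big].
\]
Here $A$ is a bounded matrix function, and $R$ is a polynomial with bounded coefficients and no terms of degree below two. Either may be zero.

Starting from $y_0=0$, define $y_{i+1}$ by the linear equation
\[
y_{i+1}=S_{z-z_0}+\mathcal G[Ay_{i+1}+R(y_i)].
\]
It has a unique solution because $\mathcal GA$ is a contraction. Each of the first $\lceil\beta\rceil$ iterates is $O(\rho)$ and is polynomial in $z$. Subtracting the two equations shows that $y-y_{i+1}$ and its derivative are $O(\rho\|y-y_i\|_\infty+\rho^{\beta-1})$. Therefore $Q=P_{z_0}+y_{\lceil\beta\rceil}$ satisfies \eqref{eq:poly}.

\paragraph{The skeleton.}
Let $z=\gamma^{[j_0]}$. Let $w_*$ be the least number in $\{w,2w,4w,\dots\}$ with $\Delta(P_z)\le\Lambda w_*^\beta$, and put $\eps_J=w_*^\beta$. Then $\tau=w_*^\beta\lesssim\eps+\Delta(\gamma)/\Lambda$. In particular $w_*\le1$ for large $T$, so $\Delta(P_z)\le\Lambda\rho^2$ for all $\rho\ge w_*$.

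For each possible $w_*$, fix a cover from the claim with $\rho=w_*$. Let $P=Q(z)$, using the first cube of this cover that contains $z$.

The path $\varphi=P-P_z$ vanishes at the multiples of $h$, and $K(\varphi)\lesssim w_*^{2\beta-2}\le\tau$. We have $L(P_z-\varphi)\ge L(P_z)$ and
\[
L(P_z+\varphi)+L(P_z-\varphi)-2L(P_z)\lesssim K(\varphi).
\]
Thus $\Delta(P)\le\Delta(\gamma)+O(\tau)$. By \eqref{eq:convex}, $K(\delta)\le8\Delta(\gamma)+O(\tau)$. This proves (a) and the bound on the energies, and shows that $\E K(\delta)\le9B$. The quantity inside the expectation in (b) is at most $2h^2K(\delta)$, so (b) holds for $h_0$ small enough.

For (c), classify outcomes by $w_*$ and the chosen cube. There are $\tO(w^{-n})$ classes. Taylor expansion of $f$ at $P_{z_0}$ shows that, on a class, $V_f(Q(z))$ is within $O(w_*^\beta)$ of a polynomial in $z$ of bounded degree. So the local rank is constant and $\E e=o(B)$.

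For (d), take $\rho=\min\{1,(w_*^{\beta/2}/|I|)^{1/(\beta-1)}\}$. Since $\beta/2\le\beta-1$, we have $\rho\ge w_*$, and hence $\rho\ge\rho_j$. Classify outcomes by $w_*$ and by a cube of side $\rho$, from the claim, that contains $z$. By \eqref{eq:poly}, $P$ is within $O(\rho^{\beta-1})$ of the polynomial path associated with this larger cube. The gradient $\nabla f$ is Lipschitz, and its Taylor expansion at $P_{z_0}$ has error $O(\rho^{\beta-1})$. So $G_I(f)$ is within $O(\rho^{\beta-1})\le O(\sqrt{\eps_J}/|I|)$ of a polynomial in $2n$ variables whose degree is bounded in terms of $\beta$. \qed

\section{Conclusion and open problems}

We have determined, up to logarithmic factors, the regret of learning a trajectory from its total cost. The multitask bound of Cohen et al.\ (2017) still governs the answer, but the number of steps is replaced by the number $m(\rho)$ of decisions that the kinetic energy allows along a lane.

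The main question left open concerns weaker environments. Our upper bound covers oblivious and i.i.d.\ potentials, and for $2\le\beta\le n$ it is tight for them. Elsewhere the matching lower bound is adaptive. Against a fixed potential, a learner can cut across many lanes in one round and sample a short piece of each. We do not know whether this lowers the exponent.

It would also be useful to have an efficient algorithm and a high-probability guarantee. Finally, one may ask for the rate when the energy penalizes acceleration, or when paths are replaced by surfaces. Exchanging tails does not apply directly in either setting.

\end{document}
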